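# How Many Hit–and–Run Steps Are Needed to Produce a Density?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For every full dimensional direction distribution $\nu$, the $n$-step distribution of the Hit–and–Run algorithm in $\mathbf R^d$ has an absolutely continuous part once $n\ge d$. Until such a part appears, the chain stays at total variation distance one from its target. We ask how large the lower Hausdorff dimension of $\nu$ must be to force an absolutely continuous part after $n$ steps, where $2\le n\le d-1$, and we find the exact threshold.

Among all full dimensional $\nu$, the threshold is $d-n$ when $n$ is odd and $d-n-\frac12$ when $n$ is even. Among those $\nu$ that give no mass to hyperplanes, it is $d-n-1+\frac1n$. These are the extreme cases of a single formula for full dimensional distributions that give no mass to subspaces of dimension less than $k$. There is a counterexample at each threshold. The proof of sufficiency uses a radial projection theorem of Ren.

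We also treat the case where $\nu$ is the image of a measure of exact dimension $s>0$ under an analytic curve that lies in no hyperplane. If $d/(1+s)$ is not an integer, a density appears after exactly $\lceil d/(1+s)\rceil$ steps, and this is also the least mixing time over all targets and starting points.

*Key words and phrases.* Hit–and–Run algorithms, direction distribution, absolute continuity, Hausdorff dimension, radial projections.

## 1. INTRODUCTION

Let $S\subset\mathbf R^d$ be open and bounded, and let $\pi$ be a probability measure on $S$ whose density $f$ is bounded, strictly positive and almost everywhere continuous. Let $\nu$ be a probability measure on the unit sphere $\partial D$. From the current point $x$, the $(\nu,\pi)$–Hit–and–Run algorithm draws a direction $\theta$ from $\nu$, and then draws the next point from the conditionalization of $\pi$ along the line $x+\mathbf R\theta$. We write $P^n$ for its $n$-step kernel. The distribution $\nu$ is called *full dimensional* if its support spans $\mathbf R^d$.

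Bélisle, Romeijn and Smith [1990] introduced the algorithm in this generality. Their convergence proof depends on the absolutely continuous part of $P^n(x,\cdot)$, and they give two facts about it. If $\nu$ has a density, so does $P(x,\cdot)$ (their Proposition 3). If $\nu$ is merely full dimensional, then $P^n(x,\cdot)$ has an absolutely continuous part for $n\ge d$ (their Proposition 6), and the coordinate directions need all $d$ steps. Later work has studied the choice of $\nu$ (Kaufman and Smith [1998]), targets with slow convergence (Bélisle [2000]) and rates on convex bodies (Lovász [1999], Kook and Vempala [2026]). We know of no study of the range between one step and $d$ steps.

That range is the subject of this paper. Let $N(\nu)$ be the first $n$ for which $P^n(x,\cdot)$ has an absolutely continuous part. It depends only on $\nu$. It is also the first time at which the total variation distance to $\pi$ falls below one, and the first time at which the chain from $x$ can be coupled to meet the chain from any nearby point.

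Suppose that $\nu$ has dimension $s$. Each step uses a direction and a step length, so one might expect $N(\nu)$ to be about $d/(1+s)$. We show that this is right for directions on a nondegenerate analytic curve, but that the general answer is quite different. Let $2\le n\le d-1$ and $d-n+1\le k\le d$. Suppose that $\nu$ is full dimensional and gives no mass to any linear subspace of dimension less than $k$. Our main result is that $N(\nu)\le n$ whenever

$$\dim_H\nu>d-n-1+\frac1{\lfloor n/r\rfloor},\qquad\text{where } r=\Big\lfloor\frac{n+1}{k-d+n+1}\Big\rfloor,$$

and that for every $d,n,k$ the conclusion can fail when equality holds. For example, the thresholds for saving one step in $\mathbf R^{12}$ are as follows.

| $k$ | 2 | 3 | 4 | 5, 6 | 7, …, 12 |
|---|---|---|---|---|---|
| threshold | 1 | 1/2 | 1/3 | 1/5 | 1/11 |

The closest earlier work is in geometric measure theory. The one deep result that we use is a radial projection theorem from the preprint of Ren [2023], which extends Orponen, Shmerkin and Wang [2024]. Bright, Ortiz and Zakharov [2025] iterated Ren's theorem to bound the dimension of the family of flats spanned by a fractal set. Oberlin [2014] showed that a large family of flats has a union of positive measure. When $\nu$ gives no mass to hyperplanes, Theorem 4.1 of the former paper and Theorem 1.3 of the latter together show that the subspaces spanned by $n$ directions cover positive volume above the threshold. Section 3 adapts their arguments to obtain absolute continuity. The main new work concerns general $k$, where the non-concentration hypothesis of Bright, Ortiz and Zakharov may fail and the arithmetic in the formula arises.

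In section 2 we remove $S$ and $\pi$ from the problem. In section 3 we give a criterion for absolute continuity and settle the case $k=d$. Section 4 proves the main result and its sharpness. Section 5 treats curves and relates $N(\nu)$ to mixing times. Section 6 contains closing remarks.

## 2. THE SMOOTHING TIME

Let $\Theta_1,\Theta_2,\dots$ have distribution $\nu$, let $G_1,G_2,\dots$ be standard normal, and take all of them independent. Let $\rho_n$ be the distribution of $\sum_{i\le n}G_i\Theta_i$. Throughout, an absolutely continuous part means a nonzero one, and a null set is a Borel set of Lebesgue measure zero.

**DEFINITION 1.** *The* smoothing time *$N(\nu)$ is the least $n$ for which $\rho_n$ has an absolutely continuous part.*

Since $\rho_{n+1}=\rho_n*\rho_1$, such a part is present for every $n\ge N(\nu)$. We write $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$.

**PROPOSITION 1.** *For $x\in S$ and $n\ge1$, the following are equivalent.*

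*(a) $n\ge N(\nu)$.*

*(b) $P^n(x,\cdot)$ has an absolutely continuous part.*

*(c) $\|P^n(x,\cdot)-\pi\|<1$.*

*(d) $\|P^n(x,\cdot)-P^n(y,\cdot)\|<1$ for all $y$ in some neighborhood of $x$.*

*If $\rho_n$ is absolutely continuous, then so is $P^n(x,\cdot)$.*

PROOF: The first $n$ directions $\theta_i$ and signed step lengths $\lambda_i$ have a joint density with respect to $\nu^n\times d\lambda$. This density is positive when $\sum|\lambda_i|<b$, provided that $B(x,b)\subset S$. Let $\rho_{n,b}$ be the image under $\sum\lambda_i\theta_i$ of the restriction of $\nu^n\times d\lambda$ to that set. Then

$$\rho_{n,b}\ll P^n(x,x+\cdot)\ll\rho_n .$$

Up to constant factors, the measures $\rho_{n,b}$ are dilates of one another. As $b\to\infty$ they increase to a measure equivalent to $\rho_n$. This proves the last assertion and the equivalence of (a) and (b). Since $\pi$ is equivalent to Lebesgue measure on $S$, (b) and (c) are equivalent.

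Assume (a), take $b$ small, and let $g$ be the density of the absolutely continuous part of $\rho_{n,b}$. Translation is continuous in $L^1$, so $g(\cdot-x)$ and $g(\cdot-y)$ overlap for $y$ near $x$. This gives (d). If (a) fails, then $\rho_n$ is carried by a null set $Z$. By Fubini's theorem $\rho_n(Z+x-y)=0$ for almost every $y$. For such $y\in S$ we have $P^n(y,x+Z)=0$, whereas $P^n(x,x+Z)=1$. Thus (d) fails. ∎

The signs of the directions do not affect $\rho_n$. We therefore regard a distribution of directions in a Euclidean space $E$ as a measure on the projective space of $E$. For a linear subspace $V$, we write $\eta(V)$ for the mass of the directions in $V$. Angle brackets denote linear span.

**DEFINITION 2.** *The* lower Hausdorff dimension *$\dim_H\eta$ of a measure $\eta$ is the infimum of the Hausdorff dimensions of the Borel sets of positive $\eta$-measure. The measure is* $s$-Frostman *if $\eta(B(z,\delta))\le C\delta^s$ for some $C$ and all $z$ and $\delta$.*

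Recall that $\dim_H\eta\ge s$ if and only if

$$\liminf_{\delta\to0}\frac{\log\eta(B(z,\delta))}{\log\delta}\ge s\qquad\text{for $\eta$-almost every }z \tag{1}$$

(see Falconer [1997], chapter 10). In that case, for each $s'<s$, the measure is carried by countably many compact sets on each of which it is $s'$-Frostman. Formula (1) also shows that the events defined below in terms of $\dim_H$ are measurable.

**DEFINITION 3.** *A direction distribution $\eta$ is* irreducible in $V$ *if $\eta(V)=1$ and every proper subspace of $V$ has mass zero. If $\eta(U)=0$, then $\eta/U$ denotes the image of $\eta$ under the quotient map $E\to E/U$.*

If $\eta$ is irreducible in $V$ and $V\not\subset U$, then $\eta/U$ is irreducible in $(V+U)/U$. On directions in $V$, the quotient map is locally a product projection with fibers of dimension $\dim(U\cap V)$. Hence

$$\dim_H(\eta/U)\ge\dim_H\eta-\dim(U\cap V), \tag{2}$$

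with equality when $U\cap V=\{0\}$.

## 3. PROJECTIONS AND SPANS

We use Theorem 1.13 of Ren [2023] in the following form.

**REN'S THEOREM.** *Let $1\le m\le p-1$ be integers and let $m-1<\sigma<s\le m$. Let $\mu$ and $\eta$ be $s$-Frostman measures of mass at most one, whose supports lie in the unit ball of $\mathbf R^p$ at distance of order one from each other. There are positive constants $a,C,K_0$ such that the following holds for all $K\ge K_0$ and $\delta_0\le 1$. Let $A$ be the set of pairs $(x,y)$ that lie together in some $\delta_0$-neighborhood of an affine $m$-plane having $(\mu+\eta)$-measure at least $1/K$. Then there are a set $B$ with $(\mu\times\eta)(B)\le CK^{-a}$ and a constant $C'$ such that*

$$\eta\{y\in T:(x,y)\notin A\cup B\}\le C'\delta^\sigma$$

*for every $x\in\mathrm{Supp}(\mu)$, every $\delta>0$ and every tube $T$ of radius $\delta$ through $x$.*

**PROPOSITION 2.** *Let $m\ge 1$, $\dim E\ge m+2$ and $m-1<s\le m$. Let $\mu$ and $\eta$ be direction distributions in $E$ with $\dim_H\mu\ge s$ and $\dim_H\eta\ge s$. Suppose that $\eta$ vanishes on all subspaces of dimension $m+1$. Then $\dim_H(\eta/\langle\theta\rangle)\ge s$ for $\mu$-almost every $\theta$.*

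PROOF: Fix $m-1<\sigma<s'<s$. Both measures are atomless. Hence $\mu\times\eta$ is carried by countably many products of two small, separated compact sets in a common affine chart, on which the measures are $s'$-Frostman. Restrict to one such product and rescale, so that Ren's theorem applies. In the chart, $\eta$ vanishes on affine $m$-planes, and the quotient by $\theta$ is radial projection from $\theta$.

Fix $K$ and let $\delta_0\downarrow0$. By compactness, the sets $A$ decrease to the set of pairs lying in an $m$-plane of $(\mu+\eta)$-measure at least $1/K$. There are only finitely many such planes, because $s'>m-1$ implies that the intersection of any two has measure zero. Each of them has $\eta$-measure zero. Therefore $(\mu\times\eta)(A)\to0$.

Taking first $K$ large and then $\delta_0$ small makes $(\mu\times\eta)(A\cup B)$ as small as we please. So for $\mu$-almost every $\theta$, the measure $\eta$ is carried by countably many sets on each of which its radial projection from $\theta$ is $\sigma$-Frostman. Now let $\sigma\uparrow s$ along a sequence. ∎

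The next result is contained in the proof of Theorem 1.3 of Oberlin [2014]. We include the argument for completeness.

**PROPOSITION 3.** *Let $n\ge2$, and let $\mu$ be a finite measure on the $m\times n$ matrices with $\dim_H\mu>n(m-1)+1$. If $Z\subset\mathbf R^n\times\mathbf R^m$ is null, then for $\mu$-almost every $A$ the set $\{u:(u,Au)\in Z\}$ is null.*

PROOF: It suffices to show that the image of $\mu$ under $A\mapsto Au$ is absolutely continuous for almost every $u$. Indeed, almost every section $Z_u$ is null, and the result then follows from Fubini's theorem.

We may assume that $\mu$ has compact support and is $t$-Frostman for some $t>n(m-1)+1$. Take a smooth $\psi$ with compact support that equals one on $\mathrm{Supp}(\mu)$. Then $|\hat\mu|^2\le C|\hat\mu|^2*|\hat\psi|$. The image measure has Fourier transform $\xi\mapsto\hat\mu(\xi u^T)$.

Given a matrix $\Xi\neq0$ and $R\ge1$, consider the pairs $(u,\xi)$ with $1\le|u|\le2$ and $|\xi u^T-\Xi|\le R$. The longest row of $\Xi$ is within $R$ of $\langle u\rangle$, which confines $u$ to a set of measure at most $C(R/|\Xi|)^{n-1}$. Given $u$, the vector $\xi$ lies in a set of diameter at most $2R$. Summing over dyadic $R$ and using the rapid decay of $\hat\psi$, we get

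$$\int_{1\le|u|\le2}\int_{\mathbf R^m}|\hat\mu(\xi u^T)|^2\,d\xi\,du\le C\int|\hat\mu(\Xi)|^2|\Xi|^{1-n}\,d\Xi .$$

The right side is a multiple of the Riesz energy of $\mu$ of order $n(m-1)+1$ (Mattila [1995], Lemma 12.12), so it is finite. By scaling, the image measure has an $L^2$ density for almost every $u$. ∎

We can now state our criterion. It requires only some of the directions to vary.

**PROPOSITION 4.** *Let $\dim E=n+m$ with $m\ge1$, and let $\Theta_1,\dots,\Theta_n$ be independent directions in $E$ with distributions $\eta_1,\dots,\eta_n$. Let $W$ be their span, and let $W_j$ be the span of all but $\Theta_j$. Fix a nonempty $M\subset\{1,\dots,n\}$ and a number $s$ with $m-1+1/|M|<s\le m$. Let $\Omega_0$ be the event that $\dim W=n$ and*

$$\eta_j(W_j)=0,\qquad\dim_H(\eta_j/W_j)\ge s\qquad\forall j\in M.$$

*Then $\mathbf P[\Omega_0,\ \sum G_j\Theta_j\in Z]=0$ for every null set $Z\subset E$.*

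PROOF: We must show that, almost surely on $\Omega_0$, the set $Z\cap W$ is null in $W$.

Condition on the $\Theta_j$ with $j\notin M$, and let $U$ be their span. The cosets of $U$ that meet $Z$ in a set of positive $(\dim U)$-dimensional measure form a null set $Z'\subset E/U$. By Fubini's theorem, it suffices to show that $Z'$ meets $W/U$ in a null set. Passing to $E/U$, we may thus assume that $M=\{1,\dots,n\}$. Note that $n\ge2$.

Cover the linearly independent $n$-tuples by countably many products $Q$ of small closed balls. Choose each $Q$ so that its tuples $\theta$ are linearly independent and their spans are graphs of matrices $A(\theta)$ over one fixed $n$-dimensional subspace. Let $\mu$ be the image under $A$ of the restriction of $\prod\eta_j$ to $Q\cap\Omega_0$.

Suppose that $\theta,\theta'\in Q$ and $|A(\theta')-A(\theta)|\le\delta$. Then $\theta'_j$ is within $\delta$ of $W(\theta)$. By compactness, its distance from $W_j(\theta)$ is bounded below. So the images of $\theta_j'$ and $\theta_j$ in $E/W_j(\theta)$ make an angle of at most $C\delta$. Writing $\bar\theta_j$ for the latter image, we obtain, for $\theta\in Q\cap\Omega_0$,

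$$\mu\big(B(A(\theta),\delta)\big)\le\prod_{j=1}^n(\eta_j/W_j)\big(B(\bar\theta_j,C\delta)\big).$$

Given the other directions, $\bar\Theta_j$ has distribution $\eta_j/W_j$. Applying (1) to each factor gives $\dim_H\mu\ge ns>n(m-1)+1$. Proposition 3 completes the proof. ∎

**THEOREM 1.** *Let $2\le n\le d-1$. If $\nu$ vanishes on every hyperplane and $\dim_H\nu>d-n-1+1/n$, then $\rho_n$ is absolutely continuous. Hence so is $P^n(x,\cdot)$, for every $x\in S$.*

PROOF: Put $m=d-n$ and $s=\min(\dim_H\nu,m)$, so that $s>m-1+1/n$. Almost surely the directions are linearly independent, and $\nu/\langle\Theta_1,\dots,\Theta_i\rangle$ is irreducible in a space of dimension $d-i$. For $i\le n-2$ this dimension is at least $m+2$. Applying Proposition 2 with $\mu=\eta$ for $i=0,\dots,n-2$ gives $\dim_H(\nu/W_n)\ge s$ almost surely. By symmetry the same holds for every $W_j$. Proposition 4 now applies with $\mathbf P[\Omega_0]=1$. ∎

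## 4. THE MAIN THRESHOLD THEOREM

Throughout this section, $2\le n\le d-1$, $m=d-n$, $m+1\le k\le d$, and

$$r=\Big\lfloor\frac{n+1}{k-m+1}\Big\rfloor,\qquad \ell=\Big\lfloor\frac nr\Big\rfloor. \tag{3}$$

Both $r$ and $\ell$ are at least one. We assume that $\nu$ is full dimensional and vanishes on all subspaces of dimension less than $k$.

As in Bright, Ortiz and Zakharov [2025], we begin by extracting irreducible measures. Start with $U=\{0\}$. While $U\ne\mathbf R^d$, choose a subspace $V$ of least dimension with $\nu(V\setminus U)>0$. Let $\eta_V$ be $\nu$ conditioned on $V\setminus U$, and replace $U$ by $U+V$. This produces finitely many subspaces, which we call *pieces*, and they span $\mathbf R^d$. For each piece $V$, the measure $\eta_V$ is irreducible in $V$, and

$$\dim V\ge k,\qquad\eta_V\ll\nu,\qquad\dim_H\eta_V\ge\dim_H\nu.$$

**DEFINITION 4.** *A sum $U$ of pieces* saves $j$ steps *if there are $\dim U-j$ independent directions $\Theta_i$, each with distribution $\eta_V$ for some piece $V\subset U$, such that the distribution of $\sum G_i\Theta_i$ has a part that is absolutely continuous on $U$.*

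The space $\{0\}$ saves $0$ steps. If $\mathbf R^d$ saves $m$ steps, then $N(\nu)\le n$.

**PROPOSITION 5.** *Suppose that $U$ saves $j$ steps and that $V\not\subset U$ is a piece. Then $U+V$ saves $j$ steps. If $\dim_H(\eta_V/U)>i$ for an integer $i\ge1$, then $U+V$ saves $j+i$ steps.*

PROOF: Let $c=\dim((U+V)/U)$. By irreducibility, $c$ directions from $\eta_V$ give a sum that is absolutely continuous modulo $U$. If $\dim_H(\eta_V/U)>i$, then $c\ge i+2$, and by Theorem 1 it is enough to take $c-i$ directions. Finally, consider an absolutely continuous measure on $U$ and a measure on $U+V$ that is absolutely continuous modulo $U$. By Fubini's theorem their convolution is absolutely continuous on $U+V$. ∎

Now draw $d$ directions from each $\eta_V$, all independently, and call them *samples*. Write $V(\theta)$ for the piece from which the sample $\theta$ was drawn. By irreducibility and Fubini's theorem, the following holds almost surely for every sample $\theta$, every set $J$ of other samples, and every piece $V$:

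$$\theta\in V+\langle J\rangle\ \Longrightarrow\ V(\theta)\subset V+\langle J\rangle. \tag{4}$$

The same holds with $\{0\}$ in place of $V$. Write $V/J$ for $(V+\langle J\rangle)/\langle J\rangle$.

**DEFINITION 5.** *A set $J$ of samples is* admissible *if it is linearly independent and $\dim(V/J)\ge m$ for every piece $V$.*

The empty set is admissible, and so is every subset of an admissible set.

**PROPOSITION 6.** *Suppose that $s=\dim_H\nu$ satisfies $m-1<s\le m$. Almost surely, $\dim_H(\eta_V/\langle J\rangle)\ge s$ for every admissible $J$ and every piece $V$ with $\dim(V/J)\ge m+1$.*

PROOF: We use induction on $|J|$, the empty case being clear. Write $J=J'\cup\{\theta\}$, put $V'=V(\theta)$, and condition on $J'$. When $J$ and $V$ are as in the statement, $J'$ is admissible, $\dim(V/J')\ge m+1$, and $\dim(V'/J')=\dim(V'/J)+1\ge m+1$. By induction, both $\eta_V/\langle J'\rangle$ and $\eta_{V'}/\langle J'\rangle$ have dimension at least $s$.

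If $V'/J'\not\subset V/J'$, then by (4) the quotient by $\theta$ is injective on $V/J'$, so it preserves dimension. Otherwise $V/J'$ contains the image of $\theta$, and so $\dim(V/J')\ge m+2$. We then apply Proposition 2 in $V/J'$, with $\mu=\eta_{V'}/\langle J'\rangle$ and $\eta=\eta_V/\langle J'\rangle$. ∎

The next proposition is the source of formula (3). Its use of generic points on flats is in the spirit of Lovász [1977].

**PROPOSITION 7.** *Suppose that $s=\dim_H\nu$ satisfies $m-1<s\le m$, and that any two pieces meet in a subspace of dimension at least $m-1$. Almost surely there are a linearly independent set $J$ of $n$ samples and a subset $M\subset J$ with $|M|\ge\ell$ such that, for every $\theta\in M$,*

$$V(\theta)\not\subset\langle J\setminus\{\theta\}\rangle\qquad\text{and}\qquad\dim_H\big(\eta_{V(\theta)}/\langle J\setminus\{\theta\}\rangle\big)\ge s.$$

PROOF: Let $I$ be a maximal admissible set and let $W=\langle I\rangle$. A bar will denote the image in $\mathbf R^d/W$. Since $|I|\le d-m<d$, every piece has a sample outside $I$.

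*Step 1. Every piece has $\dim\bar V=m$.* Suppose that $\dim\bar V>m$, and take a sample $\theta\notin I$ from $V$. By (4), $\bar\theta$ is nonzero and lies in no $\bar V'$ of dimension $m$. Then $I\cup\{\theta\}$ is admissible, which contradicts maximality.

*Step 2. Pieces with distinct images use disjoint parts of $I$.* For $\theta\in I$ and a piece $V$, put

$$W_\theta=\langle I\setminus\{\theta\}\rangle,\qquad I_V=\{\theta\in I:\overline{V(\theta)}=\bar V\}.$$

If $V\cap W\not\subset W_\theta$, then $\theta\in V+W_\theta$. By (4) and Step 1, this forces $\theta\in I_V$. It follows that $V\cap W\subset\langle I_V\rangle$, and so

$$|I_V|\ge\dim V-m\ge k-m. \tag{5}$$

If $\bar V\ne\bar V'$, then $I_V$ and $I_{V'}$ are disjoint, so $V\cap V'\cap W=\{0\}$. Thus $V\cap V'$ maps injectively into $\bar V\cap\bar V'$, and

$$\dim(\bar V\cap\bar V')=m-1. \tag{6}$$

*Step 3. The quotient is small.* Define $p\ge1$ by $\dim(\mathbf R^d/W)=m+p-1$, so that $|I|=n+1-p$. The images of the pieces span the quotient. By (6), we can successively choose pieces $V_1,\dots,V_p$ with $\dim(\bar V_1+\dots+\bar V_a)=m+a-1$. Their images are distinct, so (5) gives $n+1-p\ge p(k-m)$. Hence $p\le r$.

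*Step 4. Completing $I$.* Take a sample $v_a\notin I$ from each $V_a$, and let $V$ be any piece. If $\bar V_a\ne\bar V$, then $\bar v_a\notin\bar V$ by (4), and (6) gives $\bar V+\langle\bar v_a\rangle=\bar V+\bar V_a$. The last identity is trivial when $\bar V_a=\bar V$. Therefore $\bar V,\bar v_1,\dots,\bar v_p$ span the quotient. Since $\bar V$ has codimension $p-1$, there is an index $a$ with

$$\bar V\oplus\langle\bar v_b:b\ne a\rangle=\mathbf R^d/W. \tag{7}$$

Apply this to $V=V(\theta)$ for each $\theta\in I$. By the pigeonhole principle, a single index $a$ serves for all $\theta$ in a set $M\subset I$ with

$$|M|\ge\Big\lceil\frac{n+1-p}p\Big\rceil=\Big\lfloor\frac np\Big\rfloor\ge\ell.$$

Put $J=I\cup\{v_b:b\ne a\}$. By (7), it consists of $n$ linearly independent samples.

Let $\theta\in M$. The set $I\setminus\{\theta\}$ is admissible, and the image of $V(\theta)$ modulo $W_\theta$ has dimension $m+1$. Proposition 6 gives $\dim_H(\eta_{V(\theta)}/W_\theta)\ge s$. By (7), that image maps onto $\mathbf R^d/\langle J\setminus\{\theta\}\rangle$, which also has dimension $m+1$. The map is therefore an isomorphism, and the result follows. ∎

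**THEOREM 2.** *Let $2\le n\le d-1$, $m=d-n$ and $m+1\le k\le d$, and define $\ell$ by (3). Suppose that $\nu$ is full dimensional and vanishes on all subspaces of dimension less than $k$. If*

$$\dim_H\nu>m-1+\frac1\ell,$$

*then $P^n(x,\cdot)$ has an absolutely continuous part for every $x\in S$.*

PROOF: Put $s=\dim_H\nu$. If $s>m$, then by Proposition 5 any one piece saves $m$ steps, and hence so does $\mathbf R^d$. We may thus assume that $s\le m$.

Suppose next that two pieces satisfy $\dim(V\cap V')\le m-2$. Since $s>m-1$, the piece $V$ saves $m-1$ steps. By (2), $\dim_H(\eta_{V'}/V)>1$. So $V+V'$ saves $m$ steps, and again so does $\mathbf R^d$.

In the remaining case Proposition 7 applies. There are finitely many ways to choose the labels of the samples in $J$ and $M$, so one fixed choice succeeds with positive probability. For the $n$ independent directions with these labels, the event $\Omega_0$ of Proposition 4 has positive probability. On that event their Gaussian sum has an absolutely continuous distribution. Thus $\mathbf R^d$ saves $m$ steps.

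In every case $N(\nu)\le n$, and Proposition 1 completes the proof. ∎

No part of the threshold can be lowered.

**THEOREM 3.** *For all $d,n,k$ as in Theorem 2, there is a full dimensional $\nu$ that vanishes on all subspaces of dimension less than $k$, has $\dim_H\nu=m-1+1/\ell$, and satisfies*

$$\|P^n(x,\cdot)-\pi\|=1\qquad\text{for every }S,\ \pi\text{ and }x\in S.$$

PROOF: Write $n+1=b_1+\dots+b_r$, where each $b_i$ is $\lfloor(n+1)/r\rfloor$ or $\lceil(n+1)/r\rceil$. By (3),

$$k-m+1\le b_i\le\ell+1.$$

Split $\mathbf R^d=E_0\oplus E_1\oplus\dots\oplus E_r$ with $\dim E_0=m-1$ and $\dim E_i=b_i$.

Let $F\subset[0,1]$ be the symmetric Cantor set whose $j$th stage consists of $2^j$ intervals of length $\delta_j=2^{-\ell j}/(j+1)$. Let $T$ have the distribution that gives each of these intervals mass $2^{-j}$. Its local dimension is $1/\ell$ at every point of $F$. Let $Y$ be uniform on the unit cube of $E_0$, independently of $T$. Let $\nu_i$ be the distribution of the direction of

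$$(Y;\,1,T,\dots,T^{b_i-1})\in E_0\oplus E_i,$$

and put $\nu=r^{-1}\sum\nu_i$.

Since $b_i\ge2$, this direction is a bi-Lipschitz function of $(Y,T)$. So $\dim_H\nu=m-1+1/\ell$. A nonzero linear form on $E_0\oplus E_i$ evaluates to a linear form in $Y$ plus a polynomial in $T$, and this vanishes with probability zero. Thus $\nu_i$ is irreducible in $E_0\oplus E_i$, whose dimension is at least $k$. Hence $\nu$ is full dimensional and vanishes on all subspaces of dimension less than $k$.

In $n$ steps, some $\nu_i$ is used at most $b=b_i-1$ times. The $E_i$-component of the displacement then belongs to

$$\Big\{\sum_{a=1}^b\lambda_a(1,t_a,\dots,t_a^b):\lambda\in\mathbf R^b,\ t\in F^b\Big\}\subset\mathbf R^{b+1}.$$

For bounded $\lambda$, this set is covered by $O(2^{jb}\delta_j^{-b})$ balls of radius $O(\delta_j)$. Since $b\le\ell$, their total volume is $O(2^{j\ell}\delta_j)$, which tends to zero. So $\rho_n$ is singular, and Proposition 1 applies. ∎

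When $k=d$ we have $r=1$ and $\ell=n$, so Theorem 1 is sharp. At the other extreme, a measure with $\dim_H\nu>m-1$ automatically vanishes on subspaces of dimension at most $m$. The case $k=m+1$ therefore requires nothing beyond full dimensionality. In that case $\ell=2$ for even $n$ and $\ell=1$ for odd $n$.

**COROLLARY.** *Let $\nu$ be full dimensional and let $2\le n\le d-1$. Then $N(\nu)\le n$ if $n$ is odd and $\dim_H\nu>d-n$, or if $n$ is even and $\dim_H\nu>d-n-\frac12$. Neither strict inequality can be replaced by equality.* ∎

## 5. DIRECTIONS ON A CURVE

Secant varieties of nondegenerate algebraic curves are classically known to have the expected dimension. The next theorem is a fractal analog, proved by the transversality method of Kaufman [1968]. It does not use Ren's theorem.

**THEOREM 4.** *Let $\gamma:[0,1]\to\partial D$ be real analytic and not contained in a hyperplane through the origin. Let $\nu$ be the image under $\gamma$ of a probability measure $\sigma$ of exact dimension $s>0$, meaning that $\log\sigma(B(t,\delta))/\log\delta\to s$ for $\sigma$-almost every $t$. Then $\rho_n$ is singular if $n(1+s)<d$, and absolutely continuous if $n(1+s)>d$.*

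PROOF: For each $s'>s$, the measure $\sigma$ is carried by countably many sets of upper box dimension at most $s'$. So $\rho_n$ is carried by a set of Hausdorff dimension at most $n(1+s')$. This proves the first assertion.

Now let $n(1+s)>d$. Since $\sigma$ is atomless, $\nu$ vanishes on hyperplanes, which settles the case $n\ge d$. Otherwise put $m=d-n$, and note that $m<ns\le n$. For each set $I$ of $m$ indices, consider the analytic function

$$\Delta_I(t)=\det\big(\gamma(t_1),\dots,\gamma(t_n),(\gamma'(t_i))_{i\in I}\big).$$

If $U$ has codimension at least two, then $\gamma(\tau)$ and $\gamma'(\tau)$ are independent modulo $U$ for some $\tau$. Indeed, otherwise $\gamma$ would have constant direction modulo $U$ on an interval, and so would lie in a hyperplane. Choosing the $t_i$ one at a time, starting with $i\in I$, shows that $\Delta_I$ is not identically zero. By Fubini's theorem, $\Delta_I\neq0$ almost everywhere with respect to $\sigma^n$.

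It therefore suffices to work in a small neighborhood of a point $t^0$ at which no $\Delta_I$ vanishes. Choose coordinates in which the $\gamma(t_i^0)$ span $\mathbf R^n\times\{0\}$, and write $\gamma=(\alpha,\beta)$. Any $m$ of the vectors $\beta'(t_i^0)$ are linearly independent. Near $t^0$, the span of the $\gamma(t_i)$ is the graph of a matrix $A(t)$, with $A(t^0)=0$. The function $\beta-A(t)\alpha$ vanishes at $t_i$, so

$$\big(A(t')-A(t)\big)\alpha(t_i')=\beta(t_i')-A(t)\alpha(t_i')=(t_i'-t_i)w_i,$$

where $w_i$ is uniformly close to $\beta'(t_i^0)$.

Write $u=\sum\lambda_i\alpha(t_i')$, and integrate first over $(\lambda_i)_{i\in I}$. This shows that

$$\{u:|u|\le R,\ |A(t')u-A(t)u|\le\delta\}$$

has measure at most $C\delta^m\prod_{i\in I}|t_i-t_i'|^{-1}$. Taking the geometric mean over all $I$ gives the bound $C\delta^m\prod_{i=1}^n|t_i-t_i'|^{-m/n}$.

We may restrict $\sigma$ in each coordinate to a set on which it is $s'$-Frostman, for some $s'>m/n$. The last product is then integrable in $(t,t')$. Let $\mu_u$ be the image of the restricted measure under $t\mapsto A(t)u$. Fatou's lemma gives

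$$\int_{|u|\le R}\int\liminf_{\delta\to0}\delta^{-m}\mu_u(B(z,\delta))\,\mu_u(dz)\,du<\infty.$$

Hence $\mu_u$ is absolutely continuous for almost every $u$ (Mattila [1995], Theorem 2.12). As in Proposition 3, almost every span meets a given null set in a null set. Thus $\rho_n$ is absolutely continuous. ∎

Proposition 1 makes $N(\nu)$ a lower bound for the mixing time of every target. When the change from singularity to absolute continuity occurs in one step, this bound is attained.

**PROPOSITION 8.** *Let $n\ge2$. Suppose that $\rho_{n-1}$ is singular and $\rho_n$ is absolutely continuous. For every $\epsilon>0$ there are a ball $S$ centered at the origin and a target $\pi$ as in section 1 such that $\|P^n(0,\cdot)-\pi\|<\epsilon$.*

PROOF: The hypothesis implies that $\nu$ vanishes on hyperplanes. Run the algorithm from $0$ on all of $\mathbf R^d$, with the standard normal density $\varphi$ as target. Write $y=(y',y_d)$, and let $(Y_j(c),c)$ be the point at which the $j$th line $L_j$ meets $\{y_d=c\}$. Integrating the distribution of this point over $c$ gives a measure equivalent to $\rho_j$. So for almost every $c$, the variables $Y_1(c),\dots,Y_{n-1}(c)$ have singular distributions and $Y_n(c)$ has a density $g_c$. Fix such a $c$ that is also a Lebesgue point of the map $c\mapsto g_c\in L^1$.

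Choose a compact null set $F\subset\mathbf R^{d-1}$ that contains $Y_1(c),\dots,Y_{n-1}(c)$ with probability greater than $1-\epsilon$. Choose a continuous probability density $g$, with compact support disjoint from $F$, such that $\|g-g_c\|_1<\epsilon$. Put

$$f_h(y)=h^{-1}g(y')\,1_{(c,c+h)}(y_d),$$

and let $C_h$ be uniform on $(c,c+h)$, independently of the chain.

With probability greater than $1-2\epsilon$, we have $Y_j(c)\in F$ for all $j<n$ and $g(Y_n(c))>0$. On this event, $f_h$ vanishes on $L_1,\dots,L_{n-1}$ for all small $h$. Moreover, as $h\to0$, the total variation distance between its conditionalization along $L_n$ and the conditional distribution of $(Y_n(C_h),C_h)$ tends to zero.

Fix a small $h$. Take $f$ proportional to $f_h+a\varphi$ on $S=B(0,R)$, and let $a\to0$ and $R\to\infty$. Along a line on which $f_h$ vanishes, the conditionalization of $f$ tends in total variation to that of $\varphi$. Along a line on which $f_h$ has positive integral, it tends to that of $f_h$. So the chain for $f$ can be coupled with the normal chain in such a way that, with probability greater than $1-3\epsilon$, they agree for $n-1$ steps and $X_n=(Y_n(C_h),C_h)$.

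This last point has density $h^{-1}g_{y_d}(y')1_{(c,c+h)}(y_d)$. By the choice of $c$, that density is within $2\epsilon$ of $f_h$ in $L^1$ when $h$ is small. Also $f\to f_h$ in $L^1$. Thus $\|P^n(0,\cdot)-\pi\|<6\epsilon$ for suitable $h,a,R$. Since $\epsilon$ is arbitrary, the result follows. ∎

Theorem 4 and Propositions 1 and 8 together give the following.

**THEOREM 5.** *Let $\nu$ be as in Theorem 4, with $d\ge2$, and suppose that $d/(1+s)$ is not an integer. Then $N(\nu)=\lceil d/(1+s)\rceil$. For every $0<\epsilon<1$, this is also the least $n$ for which $\|P^n(x,\cdot)-\pi\|<\epsilon$ holds for some $S$, $\pi$ and $x$.* ∎

## 6. CONCLUSION

The dimension of the direction distribution shortens the smoothing time in two very different ways. On a nondegenerate analytic curve it divides $d$ by about $1+s$. In the worst case it only subtracts about $s$ from $d$, and Theorems 2 and 3 say exactly when each further step is gained. In $\mathbf R^{100}$, for instance, the middle-thirds Cantor measure on such a curve has smoothing time $62$. Yet there is a distribution of the larger dimension $1+1/98$, giving no mass to any hyperplane, whose smoothing time is $99$.

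Theorem 2 also has a purely geometric reading. Under its hypotheses, the subspaces spanned by $n$ directions from any Borel set of full $\nu$-measure cover a set of positive volume, and Theorem 3 shows that the same thresholds are sharp for this statement.

Our results locate the first appearance of a density. They do not estimate its mass, and so they give no rate of convergence for a prescribed target. It would be interesting to have a quantitative form of Theorem 2 that yields explicit minorization constants for $P^n$ with $n<d$.
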